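# Limits of acceleration for computing one-dimensional centroidal Voronoi tessellations

Claude

*Autonomous unpublished manuscript*

## SUMMARY

For smooth, nearly constant densities on an interval, accelerated forms of Lloyd's iteration compute a centroidal Voronoi tessellation (CVT) to residual $\delta$ in $O(\log(1/\delta))$ iterations, whatever the number $k$ of generators. We prove worst-case lower bounds that limit such results. They apply to all deterministic or randomized methods that use point values of the density, its derivatives and its first two antiderivatives. For densities $\varepsilon$-close to a constant in the maximum norm, and fixed $k\ge C/\varepsilon$, the optimal number of queries is $(\log(1/\delta))^{2+o(1)}$. For densities $\varepsilon$-close to a constant in $C^\alpha$, $1\le\alpha<2$, a method with polynomially many queries per round needs at least $\min\{\log^2(1/\delta),\sqrt{\varepsilon k^{2-\alpha}}\}$ rounds, up to factors logarithmic in $k$. Hence no scheme with polylogarithmically many such rounds per iteration converges uniformly on that class. On a small $C^2$ ball such a scheme exists, so the threshold of two derivatives is sharp.

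KEY WORDS: centroidal Voronoi tessellations; Lloyd's method; Newton's method; uniform convergence; query complexity; lower bounds

## 1. INTRODUCTION

A scalar quantizer replaces each point of $[0,1]$ by the nearest of $k$ *generators* $0\le z_1<\dots<z_k\le1$. Its Voronoi cells are the intervals $[t_{i-1},t_i]$, where $t_0=0$, $t_k=1$ and $t_i=(z_i+z_{i+1})/2$ otherwise. A positive density $\rho$ determines the *Lloyd map* and the *energy*

$$T_i(\mathbf z)=\frac{\int_{t_{i-1}}^{t_i}x\rho\,dx}{\int_{t_{i-1}}^{t_i}\rho\,dx},\qquad \mathscr H(\mathbf z)=\sum_{i=1}^k\int_{t_{i-1}}^{t_i}(x-z_i)^2\rho\,dx .$$

The fixed points of $\mathbf T$ are the centroidal Voronoi tessellations, and they include all optimal quantizers [1]. We call $\mathbf z$ a *$\delta$-CVT* if $\|\mathbf T(\mathbf z)-\mathbf z\|_\infty\le\delta$.

Lloyd's iteration $\mathbf z\leftarrow\mathbf T(\mathbf z)$ [2] becomes slow for large $k$ [3]. Du and Emelianenko [4] proposed to accelerate it either by Newton's method or by a multilevel minimization of the squared residual. They obtained local quadratic convergence of the first method for log-concave densities. For the second they obtained a convergence factor independent of $k$ when $\rho=1+\varepsilon g$, with $g$ smooth and $\varepsilon$ small; see also Reference [5]. Other multigrid and quasi-Newton accelerations are studied in References [6–8].

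We ask how far the smoothness of $g$ could be relaxed if one were free to design a better scheme. Let $\mathcal D_\alpha(\varepsilon)$, $0<\varepsilon\le1/2$, be the set of $C^\infty$ probability densities with $\|\rho-1\|_{C^\alpha[0,1]}\le\varepsilon$. Here $C^\alpha$ means $C^{1,\alpha-1}$ for $1<\alpha<2$. Cost is measured in point queries, made in parallel rounds; one round of $k$ queries yields $\mathbf T$ and all its derivatives at one configuration. We prove the following.

* On $\mathcal D_0(\varepsilon)$, for fixed $k\ge C/\varepsilon$, finding a $\delta$-CVT takes $(\log(1/\delta))^{2+o(1)}$ queries as $\delta\to0$. Thus no method has a geometric rate over this class, and shooting with nested bisection is nearly optimal (Theorem 4.1).
* On $\mathcal D_\alpha(\varepsilon)$, $1\le\alpha<2$, with $q\ge k$ queries per round, the number of rounds is at least
$$\left\lfloor c\min\left\{\frac{\log^2(1/\delta)}{\log^2q},\ \frac{\sqrt{\varepsilon k^{2-\alpha}}}{\log q}\right\}\right\rfloor \tag{1}$$
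(Theorem 5.1). For fixed $\varepsilon$, the best convergence factor per evaluation of $\mathbf T$ and its derivatives is therefore at least $1-k^{-(2-\alpha)/4+o(1)}$.

On $\mathcal D_2(\varepsilon)$ with $\varepsilon$ small, an elementary argument gives the factor $1/2$. The lower bounds are worst-case statements over a class: the hard densities depend on $k$, $\delta$ and $q$.

We know of no earlier lower bound of this kind for CVTs. The closest result is due to Etessami *et al.* [9], who showed that finding a fixed point of a general monotone map of the $N\times N$ grid needs $\Omega(\log^2N)$ queries. We borrow their idea of hiding the solution on a curve that must be located anew at each step of a bisection. Their bound does not apply to Lloyd maps, which are scaled gradients determined by a single function of one variable. The same is true of lower bounds for general smooth objectives [10] and general contractions [11]. We also use a round-by-round argument of the kind familiar from pointer chasing [12], and the area construction from the theory of outer billiards [13].

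Section 2 describes the model and treats $C^2$ densities. Section 3 constructs a chain of particles whose equilibria are hard to find. Sections 4 and 5 realize this chain as a CVT problem in the two classes.

## 2. THE QUERY MODEL

### 2.1. Queries and rounds

Let $G(t)=\int_0^t(t-x)\rho(x)\,dx$, so that $G''=\rho$. A *query* at $t$ returns the exact values of $G$ and all its derivatives at $t$. A *round of width $q$* consists of at most $q$ queries, chosen from the answers of earlier rounds. All other computation is free. An algorithm *solves* a class if, for each density in it, it returns a $\delta$-CVT with probability at least $1/2$.

Introduce the reflected points $z_0=2t_0-z_1$ and $z_{k+1}=2t_k-z_k$, and put $d_i=z_{i+1}-z_i$. Let $G_t(x)=G(t)+G'(t)(x-t)$ be the tangent at $t$. Since $\partial_tG_t(x)=\rho(t)(x-t)$,

$$\begin{aligned}R_i:=\int_{t_{i-1}}^{t_i}(x-z_i)\rho\,dx&=G_{t_{i-1}}(z_i)-G_{t_i}(z_i)\\&=G(t_{i-1})-G(t_i)+\tfrac12d_{i-1}G'(t_{i-1})+\tfrac12d_iG'(t_i).\end{aligned}\tag{2}$$

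This expression is linear in $G$ and vanishes for affine $G$. It equals $T_i-z_i$ times the mass $G'(t_i)-G'(t_{i-1})$.

One round of width $k$ thus gives the masses, $\mathbf T$, all derivatives of $\mathbf T$, and $\mathscr H$ up to a constant independent of $\mathbf z$. A Lloyd or Newton step costs one round, whichever linear solver is used. A V-cycle with Jacobi or red–black relaxation, and boundedly many evaluations per relaxation, costs $O(\log k)$ rounds. A lexicographic Gauss–Seidel sweep, as in Algorithm 4.1 of Reference [4], takes of order $k$ rounds. Such sweeps are limited by Theorem 4.1 below, but (1) does not exclude their uniform convergence.

Constants $c,C>0$, and those implied by $O$ and $\asymp$, are absolute unless stated otherwise.

### 2.2. Two derivatives suffice

The following elementary counterpart of the results in References [4, 5] is included to show that the threshold is sharp.

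**Proposition 2.1**
If $\varepsilon$ is below an absolute constant, then for every $k$ the class $\mathcal D_2(\varepsilon)$ is solved in $\lceil\log_2(1/\delta)\rceil$ rounds of width $k$.

*Proof*
Write $z_i=(i-\frac12)/k+x_i$, so that $x_0=-x_1$ and $x_{k+1}=-x_k$. Let $\Delta$ be the second difference with these boundary conditions, and let $\|x\|_*=\max_{0\le i\le k}|x_{i+1}-x_i|$. Neither the $x_i$ nor their differences can all have one strict sign. Hence $\|x\|_\infty\le k\|x\|_*$ and $\|x\|_*\le k\|\Delta x\|_\infty$.

Integration by parts shows that the cell with midpoint $u$ and length $h$ has centroid $u+h^2\varphi(u,h)$, where

$$\varphi(u,h)=\int_{-1/2}^{1/2}\Big(\frac18-\frac{y^2}2\Big)\rho'(u+hy)\,dy\Big/\int_{-1/2}^{1/2}\rho(u+hy)\,dy .$$

Both $\varphi$ and $\nabla\varphi$ are $O(\varepsilon)$. On the ball $\|x\|_*\le1/(2k)$ we therefore have $\mathbf T(\mathbf z)-\mathbf z=\frac14\Delta x+f(x)$, with

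$$\|f(x)\|_\infty\le C\varepsilon k^{-2},\qquad\|f(x)-f(x')\|_\infty\le C\varepsilon k^{-1}\|x-x'\|_* .$$

Newton's method with the Jacobian of the constant density reads

$$x\leftarrow x-4\Delta^{-1}(\mathbf T(\mathbf z)-\mathbf z)=-4\Delta^{-1}f(x).$$

For small $\varepsilon$ it maps the ball into itself and contracts by $1/2$. Starting from $x^{(0)}=0$, the residual after $\nu$ steps is at most $\frac12\|x^{(\nu+1)}-x^{(\nu)}\|_*\le2^{-\nu}$. □

## 3. A MODEL CHAIN OF PARTICLES

### 3.1. Description of the chain

Fix integers $m\ge2$ and $N\ge m^2$, with $N$ larger than a suitable constant. Let $n\in\{2,2m+2\}$, and put

$$M=5m,\qquad Q=N^6,\qquad\eta=N^{-3}.$$

For $j\ne0$ write $j^-=j-\operatorname{sgn}j$. Given spring constants $\kappa_j\asymp1$, consider the energy

$$\mathcal E(y)=\frac12\sum_{1\le|j|\le n+1}\kappa_j(y_j-y_{j^-})^2+\sum_{|j|\le n}V_j(y_j),\qquad y_{\pm(n+1)}=0 .$$

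We choose random potentials $V_j$ so that $\mathcal E$ has a flat valley that is rough on many scales. A weak force along the valley points towards a hidden interval. This force is the sum of two terms acting at the two ends of the chain, and either term alone looks like noise. To read the force, an algorithm must query both ends at the same point of the valley.

Fix three smooth functions:

* $\chi$ is supported in $[-1,1]$, and $\chi(x)=x$ on $[-\frac12,\frac12]$;
* $\omega\ge0$ is even, is supported in $(-\frac12,\frac12)$, and has integral one;
* $W$ is even, nondecreasing on $[0,\infty)$, constant on $[0,\frac32]$, and equal to $y^2/2$ for $y\ge\frac74$.

*The valley.* With independent $\xi_{j,l,a}$ uniform on $[-1,1]$, define for $1\le|j|\le n$

$$\Phi_j(x)=\eta\sum_{l=1}^MQ^{-2l}\sum_{|a|\le2Q^l}\xi_{j,l,a}\,\chi(Q^lx-a),\qquad g_j(x)=x+\Phi_j'(x).$$

Let $Y_0(s)=s$ and $Y_j=g_j\circ Y_{j^-}$. Since $\Phi_j'=O(\eta)$ and $\Phi_j''=O(\eta M)$,

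$$Y_j(s)=s+O(1/N),\qquad Y_j'(s)=1+O(1/(nN)).\tag{3}$$

Define $\Psi_j$ by $\Psi_j\circ g_j=-\Phi_j-\frac12(\Phi_j')^2$, so that $\Psi_j'\circ g_j=-\Phi_j'$. The function $D_j(x,y)=\frac12(y-x)^2+\Phi_j(x)+\Psi_j(y)$ then satisfies

$$\partial_xD_j=g_j(x)-y,\qquad\partial_yD_j=g_j^{-1}(y)-x.\tag{4}$$

*The hidden interval.* Let $I_0=[0,1]$. For $0\le p<m$, choose $I_{p+1}$ uniformly among the $Q$ equal closed subintervals of $I_p$. Put

$$U_p(s)=-\sum_{\nu=0}^{p-1}\max\{0,\ 3Q^{-\nu}-\operatorname{dist}(s,I_{\nu+1})\},\qquad U=U_m .$$

The function $U$ is piecewise linear with knots in $Q^{-m}\mathbb Z$, is supported in $[-3,4]$, and satisfies $|U|\le6$. Each term of $U$ is nonincreasing to the left of $I_m$ and nondecreasing to its right. Moreover $|U'|\ge1$ almost everywhere on $[-2,2]\setminus I_m$, as one sees from the least $\nu$ with $s\notin I_{\nu+1}$.

*The masks.* For $|a|\le4Q^M$, let $r_a^+$ be independent and uniform on $[-Q,Q]$, and let $r_a^-=U(aQ^{-M})-r_a^+$. With $\Lambda=\omega*\max\{0,1-|\cdot|\}$, set

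$$B_\pm(s)=\sum_ar_a^\pm\Lambda(Q^Ms-a).$$

Then $B=B_++B_-$ is the convolution of $U$ with $Q^M\omega(Q^M\cdot)$.

By (3) and the chain rule, there is a number $F=Q^{Cm}\ge Q^M$ that bounds the $C^4$ norms of $\Phi_j$, $\Psi_j$, $Y_j-\mathrm{id}$, $B_\pm$ and $B_\pm\circ Y_{\pm n}^{-1}$ for all outcomes. Put $\mu=F^{-5}$ and

$$\begin{aligned}V_0&=\kappa_1\Phi_1+\kappa_{-1}\Phi_{-1},\\V_{\pm j}&=\kappa_{\pm j}\Psi_{\pm j}+\kappa_{\pm(j+1)}\Phi_{\pm(j+1)}\qquad(1\le j<n),\\V_{\pm n}&=\kappa_{\pm n}\Psi_{\pm n}+\kappa_{\pm(n+1)}(W-\tfrac12y^2)+\mu B_\pm\circ Y_{\pm n}^{-1}.\end{aligned}$$

These functions are smooth, and

$$\operatorname{supp}V_j\subset[-5,5],\qquad\|V_j\|_{C^2}=O(1),\qquad\|V_j\|_{C^4}=O(F).\tag{5}$$

### 3.2. Location of the equilibria

**Lemma 3.1**
If $y\in\mathbb R^{2n+1}$ and $\|\nabla\mathcal E(y)\|_\infty\le\mu^2$, then $\operatorname{dist}(y_0,I_m)\le Q^{-m}$.

*Proof*
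Use the coordinates $\sigma_j=Y_j^{-1}(y_j)$, in which the gradient is $O(\mu^2)$. We have

$$\mathcal E=\sum_{1\le|j|\le n}\kappa_jD_j(y_{j^-},y_j)+\sum_\pm\big(\kappa_{\pm(n+1)}W(y_{\pm n})+\mu B_\pm(\sigma_{\pm n})\big).$$

Let $-f_j$ and $\tilde f_j$ be the derivatives, with respect to $\sigma_j$ and $\sigma_{j+1}$, of the term that joins particles $j$ and $j+1$. By (4) and the mean value theorem, each of $f_j,\tilde f_j$ is the product of $\sigma_{j+1}-\sigma_j$, the spring constant, and values of $Y_j'$ and $Y_{j+1}'$ taken between $\sigma_j$ and $\sigma_{j+1}$. Consequently

$$\tilde f_j=f_j\big(1+O(\min\{1/(nN),F|f_j|\})\big).\tag{6}$$

With $W_\pm=\kappa_{\pm(n+1)}W'(y_{\pm n})Y_{\pm n}'(\sigma_{\pm n})$, the hypothesis says that

$$\tilde f_{j-1}-f_j\quad(|j|<n),\qquad\tilde f_{n-1}+W_++\mu B_+'(\sigma_n),\qquad-f_{-n}+W_-+\mu B_-'(\sigma_{-n})\tag{7}$$

are all $O(\mu^2)$.

Suppose that some $f_j$ exceeds a large constant times $\mu F$. By (6) and (7), all $f_j$ and $\tilde f_j$ then exceed $2\mu F$. So the $\sigma_j$ increase, while $W_+<0<W_-$. The latter forces $y_n<-\frac32$ and $y_{-n}>\frac32$, contradicting (3). Large negative values are excluded in the same way. Hence all $f_j$ and all $\sigma_{j+1}-\sigma_j$ are $O(\mu F)$.

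Adding the quantities (7) and using (6) gives

$$|W_++W_-+\mu B'(y_0)|\le CnF^3\mu^2<\mu/2 .$$

Suppose $y_0$ lies more than $Q^{-m}$ to the right of $I_m$. Then all three terms on the left are nonnegative. Moreover $B'(y_0)\ge1$ if $y_0\le1.9$, and $W_\pm\ge c$ otherwise. This is a contradiction. To the left of $I_m$ the argument is the same with reversed signs. □

### 3.3. Computational complexity

Let $\theta\ge0$ be so small that $\theta|V_j''|\le\frac12$. A *$\theta$-query* $(j,x)$ at *site* $j$ returns the solution $y$ of $y+\theta V_j'(y)=x$, together with $V_j$ and all its derivatives at $y$.

**Lemma 3.2**
Assume either

(a) $n=2m+2$ and $\theta=0$, or

(b) $n=2$ and $C/N\le\theta\le c$.

An algorithm that makes at most $N$ $\theta$-queries in $m(m-1)$ rounds outputs a number within $Q^{-m}$ of $I_m$ with probability at most $1/4$.

*Proof*
We may fix the random choices of the algorithm.

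*Step 1: more informative answers.* Let $\bar V_j$ be $V_j$ without the term containing $\mu$, and put $X_j=Y_j+\theta\bar V_j'\circ Y_j$. Then $\frac14\le X_j'\le4$. For $1\le j\le n$,

$$X_j=Y_j+\theta\kappa_{j+1}(Y_{j+1}-Y_j)-\theta\kappa_j(Y_j-Y_{j-1}),\tag{8}$$

where $Y_{n+1}$ stands for $W'(Y_n)$. The formula for $j<0$ is symmetric, and $X_0$ involves only $Y_0$ and $Y_{\pm1}$.

The *label* of a query $(j,x)$ is $s=X_j^{-1}(x)$. We answer the query by revealing

* the label $s$;
* all $\xi_{i,l,a}$ with $|Q^lY_{i^-}(s)-a|\le2$, where $ij\ge0$ and $1\le|i|\le\min\{|j|+1,n\}$;
* if $j=\pm n$, all $r_a^\pm$ with $|Q^Ms-a|\le2$.

These data determine $V_j$ on the image under $Y_j$ of the $\frac14Q^{-M}$-neighbourhood of $s$. The requested point $y$ is within $O(\mu F)$ of $Y_j(s)$, so they determine the original answer.

*Step 2: modified masks.* Divide the rounds into phases $p=1,\dots,m-1$, each of $m$ rounds. Consider a modified experiment, in which the first member of each pair $r_a^\pm$ to be revealed is a fresh uniform variable on $[-Q,Q]$. The second member, if first revealed in phase $p$, is $U_p(aQ^{-M})$ minus the first.

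In the true experiment, given the intervals, the first member is uniform on an interval shifted by at most $6$. Also $U=U_p$ outside the $3Q^{-p}$-neighbourhood of $I_p$. Apart from an event of probability $O(N/Q)$, the two experiments can therefore be coupled to agree, unless the following occurs in the modified one:

$(*)$ in some phase $p$, a pair $r_a^\pm$ with $\operatorname{dist}(aQ^{-M},I_p)\le3Q^{-p}$ is completed.

From now on we work in the modified experiment. Up to the end of phase $p$, the answers do not depend on the choice of $I_{p+1}$ inside $I_p$. Thus the output is within $Q^{-m}$ of $I_m$ with probability $O(1/Q)$. For the same reason, except with probability $O(mN/Q)$,

$$\text{no label obtained before phase }p\text{ is within }5Q^{-p}\text{ of }I_p,\quad1\le p<m.\tag{9}$$

Changing coefficients $\xi$ that have not been revealed changes no past answer. Indeed, each old label still solves its equation, whose solution is unique. Given the past answers and the intervals, the unrevealed coefficients are therefore still independent and uniform.

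*Step 3: the two sides stay apart.* Split each round into two steps, answering first the queries with $j\le0$ and then those with $j>0$. Number the steps of phase $p$ by $h=1,\dots,2m$. Put $j_h=h+2$ in case (a), and $j_h=1$ in case (b). Consider the statement

$(H_h)$ Among all queries made up to step $h$, there are no two, at sites $j\ge j_h$ and $j'\le-j_h$, whose labels are within $(4+2^{-h})Q^{-p}$ of $I_p$ and within $Q^{-p-2h}$ of each other.

Property (9) implies $(H_0)$. Assume $(H_{h-1})$ and, by symmetry, that step $h$ answers positive sites. A pair violating $(H_h)$ then consists of a new query $(j,x)$ with $j\ge j_h$ and an old query at a site $j'\le-j_h$, whose label $s'$ is within $(4+2^{-h})Q^{-p}$ of $I_p$. Fix such a candidate pair.

Let $l=p+2h-1\le M$. Let $i=j$ in case (a), and $i=2$ in case (b). Condition on all coefficients whose first index is not $i$, and let $a$ be an integer nearest to $Q^lY_{i-1}(s')$. By (3), $|a|\le2Q^l$.

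The coefficient $\xi_{i,l,a}$ has not been revealed. Otherwise an old query at a site at least $i-1\ge j_{h-1}$ would have a label within $5Q^{-l}$ of $s'$, contrary to $(H_{h-1})$.

Condition also on all the remaining coefficients except this one. Since $\chi'=1$ on $[-\frac12,\frac12]$, the number $Y_i(s')$ is affine in $\xi_{i,l,a}$ with slope $\eta Q^{-l}$. By (8), and because $W'(Y_n(s'))=0$, the number $X_j(s')$ is affine in it with slope at least $\theta_*\eta Q^{-l}$. Here $\theta_*=1$ in case (a), and $\theta_*=c\theta$ in case (b).

A violation requires $|x-X_j(s')|\le4Q^{-l-1}$, which has probability $O(1/(\theta_*\eta Q))$. There are at most $N^2$ candidate pairs in the whole run. So all the statements $(H_h)$ hold in all phases, except with a further probability $O(1/(\theta_*N))$.

Finally, an occurrence of $(*)$ at step $h$ gives queries at sites $n$ and $-n$ whose labels are within $2Q^{-M}$ of $aQ^{-M}$. This violates $(H_h)$, because $j_h\le n$ and $p+2h<M$. The success probability is thus $O(mN/Q+1/(\theta_*N))$, which is at most $1/4$. □

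## 4. A FIXED NUMBER OF GENERATORS

In the lower bounds we stretch $[0,1]$ to $[\frac12,k+\frac12]$ and keep the values of $\rho$. The total mass becomes $k$, and the uniform CVT becomes $z_i=i$. A $\delta$-CVT of the original problem satisfies

$$|R_i|\le k^2\delta.\tag{10}$$

**Theorem 4.1**
Let $0<\varepsilon\le1/2$ and $k\ge C/\varepsilon$, and let $\delta$ be sufficiently small in terms of $k$. The least number of queries with which an algorithm solves $\mathcal D_0(\varepsilon)$ lies between

$$c\left(\frac{\log(1/\delta)}{\log\log(1/\delta)}\right)^2\qquad\text{and}\qquad Ck\log^2(1/\delta).$$

*Proof*
*Lower bound.* Take $n=2$, $N=m^2$ and $\theta=1/(4k)$, with $m$ large in terms of $k$. Choose nearly equally spaced integers $0=i_{-3}<\dots<i_3=k$, and put $\kappa_j=k/|i_j-i_{j^-}|$. Define $\hat V_j$ by

$$\hat V_j\big(y+\theta V_j'(y)\big)=\theta V_j(y)+\tfrac12\theta^2V_j'(y)^2 .$$

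Then $\hat V_j'(y+\theta V_j'(y))=\theta V_j'(y)$ and $\hat V_j''=O(\theta)$. With $w=\mu^3$, let

$$G(t)=\frac{t^2}2-w^2\sum_{|j|\le2}\hat V_j\Big(\frac{t-i_j-\frac12}w\Big),$$

up to a known affine function. Its density is $1+O(1/k)$ and has mass $k$, so after rescaling it belongs to $\mathcal D_0(\varepsilon)$. Each query to $G$ can be answered by one $\theta$-query.

Suppose $k^2\delta\le w^2$, and let $\mathbf z$ be a $\delta$-CVT. By (2) and (10), $d_i^2-d_{i-1}^2=O_k(w)$. Also $d_i\ge0$ and $\frac12d_0+d_1+\dots+d_{k-1}+\frac12d_k=k$. Hence $x_i=(z_i-i)/w=O_k(1)$.

Put $\hat x_j=(x_{i_j}+x_{i_j+1})/2$. Using (2) again, we find

$$x_{i+1}-2x_i+x_{i-1}=O_k(w)+\begin{cases}2\hat V_j'(\hat x_j),&i\in\{i_j,i_j+1\},\ |j|\le2,\\0,&\text{otherwise.}\end{cases}$$

Set $y_j=\hat x_j-\hat V_j'(\hat x_j)$ for $|j|\le2$, and $y_{\pm3}=0$. Up to errors $O_k(w)$, the points $(i,x_i)$ lie on the polygon with vertices $(i_j+\frac12,y_j)$, and its slope jumps by $4\hat V_j'(\hat x_j)=V_j'(y_j)/k$ at the $j$th vertex. This says that $\|\nabla\mathcal E(y)\|_\infty=O_k(w)\le\mu^2$.

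By Lemma 3.1, $y_0$ is within $Q^{-m}$ of $I_m$. It is obtained from $\mathbf z$ by the single further $\theta$-query $(0,\hat x_0)$. Lemma 3.2(b) now shows that at least $m(m-1)$ queries to $G$ are needed. Since $\log(1/w)=O(m\log m)$, we may take $m\asymp\log(1/\delta)/\log\log(1/\delta)$.

*Upper bound.* We use the shooting method of Lloyd and Max [2, 14] on $[0,1]$, extending $\rho$ by $1$ to the right. Let $\bar x(a,b)$ be the centroid of $[a,b]$. Since $\frac12\le\rho\le\frac32$, both $\bar x-a$ and $b-\bar x$ are comparable to $b-a$. The partial derivatives $\rho(a)(\bar x-a)/\int_a^b\rho$ and $\rho(b)(b-\bar x)/\int_a^b\rho$ therefore lie between positive constants.

Given $t_0=0$ and $t_1>0$, determine $z_i$ and $t_{i+1}$ from

$$z_i=\bar x(t_{i-1},t_i),\qquad\bar x(t_i,t_{i+1})=2t_i-z_i .$$

Each step is Lipschitz with an absolute constant, and neighbouring cells have comparable lengths. So $t_k$ is an $e^{O(k)}$-Lipschitz function of $t_1$, and $t_k-1$ changes sign on $[e^{-Ck},1]$.

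Bisection performs one step to accuracy $\delta e^{-O(k)}$ with $O(k+\log(1/\delta))$ queries. An outer bisection of the same length finds $t_1$ with $|t_k-1|\le\delta e^{-Ck}$. The computed generators then form a $\delta$-CVT. The total is $O(k(k+\log(1/\delta))^2)$ queries. □

## 5. HÖLDER DENSITIES

The densities of Section 4 are not bounded in any Hölder norm as $\delta\to0$. To stay in $\mathcal D_\alpha(\varepsilon)$, we first construct a background density for which the generators move in nearly rigid groups joined by exponentially weak springs. An exponentially small perturbation is then enough to produce the potentials $V_j$.

### 5.1. The background density

Let $1\le\alpha<2$ and $\beta=c_0\sqrt{\varepsilon k^{-\alpha}}$, with $c_0$ a small constant. In particular $k\beta^2\le1$. Let $\ell$ be an integer such that $L=\beta\ell\ge1$ and

$$(2n+2)(4\ell+10)\le k.\tag{11}$$

Put $i_j=(j+n+1)(4\ell+10)$ for $-n-1\le j\le n$, and $i_{n+1}=k$.

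On each *block* $[i_j+5,i_j+5+4\ell]$, $-n-1\le j\le n$, let $\tilde b$ interpolate linearly the values $0,-\beta,0,\beta,0$ at five equally spaced points. Let $\tilde b=0$ elsewhere. Then $\tau(x)=\int_0^x\tilde b$ takes values in $[-L,0]$, equals $-L$ at the centre of each block, and vanishes outside the blocks. Define

$$b=\tilde b*\omega,\qquad\lambda(x)=-\frac{b(x)\sin^2\pi x}{8\pi^2},\qquad\Gamma(x)=\frac{x^2}2+\lambda'(x),\qquad v(x)=\frac{\sin2\pi x}{2\pi}.$$

Together with any fixed number of derivatives, $b$ and $\lambda$ are $O(\beta)$, while $b'$ and $\lambda(\cdot+1)-\lambda$ are $O(\beta^2)$. In particular $\Gamma$ is strictly convex.

We now apply the area construction. Let $S(z)>z$ be such that the chord of $\Gamma$ over $[z,S(z)]$ cuts off area $1/12$. Define $G^0$ through the midpoints of these chords:

$$G^0\Big(\frac{z+S(z)}2\Big)=\frac{\Gamma(z)+\Gamma(S(z))}2 .$$

Square brackets after $\Gamma$ will denote divided differences.

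**Lemma 5.1**
(i) $S(z)=z+1+b(z)v(z)+O(\beta^2)$ in $C^2$, and $S(z)=z+1$ for $z\in\frac12\mathbb Z$. Moreover

$$S'(z)=\Gamma[z,z,S(z)]\big/\Gamma[z,S(z),S(z)].\tag{12}$$

(ii) Each chord is tangent to $G^0$ at its midpoint. The density $\rho^0=(G^0)''$ is smooth, has mass $k$ on $[\frac12,k+\frac12]$, and satisfies $\|\rho^0-1\|_{C^2}=O(\beta^2)$.

*Proof*
The equation for $d=S(z)-z$ is

$$\frac{d^3-1}{12}+\frac d2\big(\lambda'(z)+\lambda'(z+d)\big)-\lambda(z+d)+\lambda(z)=0 .$$

The implicit function theorem gives $d=1+O(\beta)$, with any fixed number of derivatives. Substituting this back gives $(d-1)/4+\lambda'=O(\beta^2)$ in the same sense. Since $\lambda'=-bv/4+O(\beta^2)$, the expansion follows.

At the integers $\lambda=\lambda'=0$, so $d=1$. For $z\in\mathbb Z+\frac12$ we have $b=\tilde b$ and $b'=\tilde b'$, and hence $b(z+1)-b(z)=\frac12(b'(z)+b'(z+1))$. So again $d=1$.

Write $p^-=\Gamma[z,z,S]$ and $p^+=\Gamma[z,S,S]$. The derivatives of the area with respect to its two endpoints are $\mp d^2p^\mp/2$, which proves (12).

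Let $t=(z+S)/2$. From $\Gamma'(z)=\Gamma[z,S]-dp^-$, $\Gamma'(S)=\Gamma[z,S]+dp^+$ and (12), we get $(G^0)'(t)=\Gamma[z,S]$. This is the tangency. Differentiating once more gives

$$\rho^0(t)=\frac{4p^-p^+}{p^-+p^+}=p^-+p^+-\frac{(p^--p^+)^2}{p^-+p^+}.$$

In $C^2$ we have $p^--p^+=O(\beta)$ and $p^-+p^+=1+(\lambda''(z+d)-\lambda''(z))/d=1+O(\beta^2)$. This proves the bound. Finally $(G^0)'(t)=t$ near both endpoints, which gives the mass. □

**Lemma 5.2**
With $A=Ce^L$, every iterate $S^\nu$, $\nu\in\mathbb Z$, satisfies $A^{-1}\le(S^\nu)'\le A$ on $\mathbb R$. Moreover $\psi_i:=(S^i)'(0)\asymp e^{\tau(i)}$.

*Proof*
On $[i,i+1]$, the function $S(x)-x-1-b(i)v(x)$ is $O(\beta^2)$ in $C^1$ and vanishes at the zeros of $v$. Therefore

$$S(x)-1=x+\big(b(i)+O(\beta^2)\big)v(x).$$

Let $\varphi(x)=\log|\tan\pi x|$, so that $\varphi'=1/v$ and $|v|=1/(2\pi\cosh\varphi)$. For $x\notin\frac12\mathbb Z$ it follows that

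$$\varphi(S(x))-\varphi(x)=b(i)+O(\beta^2),\qquad\frac{v(S(x))}{v(x)}=1+b(i)v'(x)+O(\beta^2)=S'(x)e^{O(\beta^2)}.$$

The map $S$ sends $[i,i+1]$ onto $[i+1,i+2]$, and it is the unit shift there unless $0\le i<k$. Also $b(i)=\tau(i+1)-\tau(i)+O(\beta^2)$. Along any orbit the errors sum to $O(k\beta^2)=O(1)$, so $\varphi$ varies by at most $L+O(1)$. Since

$$(S^\nu)'(x)\asymp\cosh\varphi(x)/\cosh\varphi(S^\nu x),$$

the first claim follows, and it extends to $\frac12\mathbb Z$ by continuity. The second follows from $S'(i)=e^{b(i)+O(\beta^2)}$. □

### 5.2. Embedding of the chain

Take $n=2m+2$, $N\ge\max\{k,m^2\}$, $w=\mu^3$ and $\ell=\lceil2\beta^{-1}\log(1/w)\rceil$, and assume (11). Define

$$\gamma_i=\frac{\psi_i\psi_{i+1}\Gamma[i,i,i+1]}{1+S'(i)}\asymp e^{2\tau(i)},\qquad\frac1\kappa=\sum_{i\text{ in one block}}e^{-2\tau(i)} .$$

Since $e^{2L}\le1/\kappa\le ke^{2L}$,

$$w^5\le\kappa\le w^4,\qquad\kappa A^2=O(1).\tag{13}$$

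Choose the spring constants by

$$\frac1{\kappa\kappa_j}=\sum_{i\text{ strictly between }i_{j^-}\text{ and }i_j}\frac1{\gamma_i}.\tag{14}$$

Each sum covers one block and at most $k$ further terms of order one, so $\kappa_j\asymp1$. With the corresponding potentials of Section 3, let $G=G^0+P$ up to a known affine function, where

$$P(t)=-\kappa w^2\sum_{|j|\le n}V_j\Big(\frac{t-i_j-\frac12}{w\psi_{i_j}}\Big).$$

Here $\psi_{i_j}=\psi_{i_j+1}\asymp1$, and the terms have disjoint supports.

By (5) and (13), $\|P''\|_{C^2}=O(\kappa F/w^2)\le k^{-2}\le\beta^2$. After rescaling to $[0,1]$, the derivatives of $\rho-1$ of orders $\nu=0,1,2$ are $O(\beta^2k^\nu)$. Interpolation gives $\|\rho-1\|_{C^\alpha}=O(\beta^2k^\alpha)$. Thus $\rho\in\mathcal D_\alpha(\varepsilon)$ if $c_0$ is small.

**Lemma 5.3**
Let $\mathbf z$ be any configuration with $|R_i|\le\kappa w^2$ for all $i$. Put $y_j=(t_{i_j}-i_j-\frac12)/(w\psi_{i_j})$. Then $\|\nabla\mathcal E(y)\|_\infty\le\mu^2$.

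*Proof*
*Step 1: an exact form of the residual.* By (2) we may split $R_i=R_i^0+R_i^P$ according to $G=G^0+P$. Since $d_i\le2k$, we have $R_i^P=O(k\kappa w)$. Hence

$$|R_i^0|\le\delta':=Ck\kappa w .$$

For $0\le i\le k$, define $u_i$ by $t_i=(u_i+S(u_i))/2$, and put

$$r_i=u_i-z_i=z_{i+1}-S(u_i),\qquad e_i=r_i\big(r_i+S(u_i)-u_i\big).$$

The second factor of $e_i$ equals $(d_i+S(u_i)-u_i)/2\ge\frac13$. By Lemma 5.1(ii), the tangent to $G^0$ at $t_i$ is

$$x\mapsto\Gamma(x)-(x-u_i)(x-S(u_i))\,\Gamma[u_i,S(u_i),x].$$

Formula (2) therefore gives

$$R_i^0=p_i^-e_i-p_{i-1}^+e_{i-1},\qquad p_i^-=\Gamma[u_i,S(u_i),z_i],\quad p_i^+=\Gamma[u_i,S(u_i),z_{i+1}].\tag{15}$$

Here $\frac14\le p_i^\pm\le\frac34$. By (12) and the mean value theorem,

$$p_i^-/p_i^+=S'(z_i)e^{O(|e_i|)},\qquad z_{i+1}-S(z_i)=\big(1+S'(\zeta_i)\big)r_i,\tag{16}$$

with $\zeta_i$ between $z_i$ and $u_i$. In particular, if $s_i=S^{-i}(z_i)$, then $e_i$ has the sign of $s_{i+1}-s_i$.

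*Step 2: localization.* Since $S^i(0)=i$, the reflections at the endpoints give $s_0s_1\le0$ and $s_ks_{k+1}\le0$. The sequence $s_i$ is thus not strictly monotone, so $e_{i_*-1}e_{i_*}\le0$ for some $i_*$. By (15), both of these numbers have modulus at most $4\delta'$.

We claim that $|e_i|\le E:=16kA\delta'$ for all $i$. Suppose this holds for the indices in $[i_*,i)$. By (16), Lemma 5.2 and (13),

$$|z_\nu-S^{\nu-i_*}(z_{i_*})|=O(kAE)=O(k^3w),\qquad i_*\le\nu\le i .$$

Compare with the exact orbit of $z_{i_*}$ and use (16) and Lemma 5.2 again. Any product of consecutive ratios $p_\nu^+/p_\nu^-$ with $i_*\le\nu<i$ is then at most $Ae^{O(k^4w)}\le2A$. Solving the recurrence (15) for $p_i^-e_i$ gives $|e_i|\le8A(k+4)\delta'\le E$. The induction towards smaller indices is the same, with the reciprocal ratios.

It follows that $s_{i+1}-s_i=O(AE)=O(k^2w)$. Since $s_0s_1\le0$, all $s_i$ are $O(k^3w)$.

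*Step 3: linearization with relative errors.* We have $\psi_i=O(1)$ and $S''=O(1)$. Induction on $i\le k+1$ therefore shows that, for $s=O(k^3w)$,

$$S^i(s)-i=O(k^3w),\qquad(S^i)'(s)=\psi_i\big(1+O(k^4w)\big).\tag{17}$$

Thus $z_{i+1}-S(z_i)=\psi_{i+1}(s_{i+1}-s_i)(1+O(k^4w))$. Put $f_i=\gamma_i(s_{i+1}-s_i)$. By (12), $\psi_i\Gamma[i,i,i+1]=\psi_{i+1}\Gamma[i,i+1,i+1]$. Together with (16), this shows that both $\psi_ip_i^-e_i$ and $\psi_{i+1}p_i^+e_i$ equal $f_i(1+O(k^4w))$. Hence

$$\psi_iR_i^0=f_i\big(1+O(k^4w)\big)-f_{i-1}\big(1+O(k^4w)\big).$$

Starting from $f_{i_*}=O(\delta')$, we obtain $f_i=O(k^2\kappa w)$ for all $i$.

By (17), the only cell boundaries that can meet the support of $P$ are the $t_{i_j}$. Evaluating $R_i^P$ by (2), we get

$$f_i-f_{i-1}=O(k^6\kappa w^2)+\begin{cases}\frac12\kappa wV_j'(y_j),&i\in\{i_j,i_j+1\},\ |j|\le n,\\0,&\text{otherwise.}\end{cases}\tag{18}$$

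Since $\gamma_{i_j}\asymp1$, we have $s_{i_j+1}-s_{i_j}=O(w^2)$. By (17), both $s_{i_j}/w$ and $s_{i_j+1}/w$ then equal $y_j+O(k^7w)$. This includes $j=\pm(n+1)$, where $y_j=0$.

By (18), $f_i$ is constant up to $O(k^7\kappa w^2)$ on each range $i_j<i<i_{j+1}$. Sum $s_{i+1}-s_i=f_i/\gamma_i$ over this range and use (14). We find that, on this range, $f_i/(\kappa w)$ equals $y_{j+1}-y_j$ times the corresponding spring constant, up to $O(k^7w)$. By (18), it jumps by $V_j'(y_j)+O(k^6w)$ across $i_j$. Therefore $\|\nabla\mathcal E(y)\|_\infty=O(k^7w)\le\mu^2$. □

### 5.3. The lower bound

**Theorem 5.1**
Let $1\le\alpha<2$, $0<\varepsilon\le1/2$, $0<\delta<1$ and $q\ge k\ge2$. Every algorithm that solves $\mathcal D_\alpha(\varepsilon)$ with rounds of width $q$ needs, in the worst case, at least the number of rounds given in (1).

*Proof*
Let $X$ be the minimum in (1), and let $m=\lfloor\sqrt{c_1X}\rfloor$ with $c_1$ a small constant. We prove (1) with $c=c_1/8$. If $m<2$ there is nothing to prove. Otherwise $k$ is large and $m\le k$.

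Take $N=qm^2$. Then $\log(1/w)=O(m\log q)$. For small $c_1$, the first entry of the minimum ensures $\delta\le w^8$. The second ensures (11), whose left side is $O(\beta^{-1}m^2\log q)$.

Run the algorithm on the random density of Section 5.2. The background is known, so each query to $G$ can be answered by one $0$-query to the chain. By (10) and (13), a $\delta$-CVT satisfies the hypothesis of Lemma 5.3. By Lemma 3.1, it yields a number $y_0$ within $Q^{-m}$ of $I_m$.

By Lemma 3.2(a), an algorithm with $m(m-1)$ rounds achieves this with probability at most $1/4$, averaged over the densities. It therefore does not solve the class. Finally $m(m-1)\ge c_1X/8$. □

**Corollary 5.2**
Fix $1\le\alpha<2$, $0<\varepsilon\le1/2$ and $a\ge1$. Suppose an iteration starts from a guess independent of $\rho$, uses at most $J$ rounds of width $k^a$ per cycle, and guarantees

$$\|\mathbf T(\mathbf z^{(\nu)})-\mathbf z^{(\nu)}\|_\infty\le k^ar^\nu\qquad\text{for all }\nu\text{ and all }\rho\in\mathcal D_\alpha(\varepsilon),$$

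where $0<r<1$. Then, for all large $k$,

$$r\ge1-C_a\,\frac{J(\log k)^{3/2}}{(\varepsilon k^{2-\alpha})^{1/4}} .$$

*Proof*
Let $K=\sqrt{\varepsilon k^{2-\alpha}}$, and choose $\delta$ with $\log(1/\delta)=\sqrt{K\log k}$. For large $k$, the iteration reaches residual $\delta$ within $3\sqrt{K\log k}/(1-r)$ cycles. By Theorem 5.1, these cycles contain at least $c_aK/\log k$ rounds. □

## 6. CONCLUSION

Consider schemes whose iterations consist of polylogarithmically many evaluations of the one-dimensional Lloyd map and its derivatives. Among them, convergence uniform in $k$ is attainable on a small $C^2$ ball about the constant density, and on no $C^\alpha$ ball with $\alpha<2$. Higher derivatives, exact linear algebra, memory and randomization do not change this threshold. On a ball in the maximum norm, with $k\ge C/\varepsilon$ fixed, even fully sequential methods need an essentially quadratic number of queries in the number of digits, and nested bisection attains this.

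We have not shown that the power of $k$ in (1) is optimal. Theorem 5.1 also does not give a superlinear bound on the total work of sequential methods, or a single density that is hard for infinitely many $k$.
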